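# Computing the Last Pair of a Maximum Adjacency Ordering and Its Maximum Flow without the Ordering

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider an undirected graph with $n$ vertices, $m\ge n$ edges and nonnegative edge weights. Nagamochi, Ishii and Ibaraki showed that a maximum flow between the last two vertices of a maximum adjacency ordering can be computed in $O(m\log n)$ time. Arikati and Mehlhorn reduced this to $O(m)$ when the ordering is given. The remaining cost is the ordering itself, which takes $O(m+n\log n)$ time and is at least as hard as sorting. We show that the same pair and a maximum flow can be found without computing the ordering. For real weights in the comparison-addition model, our algorithm takes $O(m\sqrt{\log n})$ deterministic time or $O(m\log\log n)$ expected time. Both bounds improve on $O(m+n\log n)$ for sufficiently sparse graphs. For integer weights that fit in a machine word, it takes optimal $O(m)$ expected time on a word RAM, for every word length.

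**Key words:** maximum flow, edge-connectivity, maximum adjacency ordering, sorting barrier, randomized algorithm.

# 1 Introduction

Let $G=(V,E,c)$ be a simple undirected graph with nonnegative edge weights $c$, and put $n=|V|\ge 3$ and $m=|E|$. Time bounds are written for $m\ge n$; in general, $m$ should be replaced by $m+n$. Edges of weight zero affect nothing below, so we delete them. For $X\subseteq V$ and $v\notin X$, let $c(X,v)$ be the total weight of the edges between $X$ and $v$. We write $c(v)=c(V-\{v\},v)$, and $\deg(v)$ for the number of edges at $v$. Logarithms are binary unless a base is shown.

An $(s,t)$-*flow* gives each edge $e$ a direction and an amount between $0$ and $c(e)$, so that inflow equals outflow at all vertices other than $s$ and $t$. Its *value* is the net inflow at $t$. The largest possible value is the *local edge-connectivity* $\lambda(s,t)$. It is at most $c(t)$.

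We use two models. In the *comparison-addition model*, weights are reals that can only be compared, added and subtracted, at unit cost, while indices and counters have $O(\log n)$ bits. On the *word RAM*, each weight is an integer that fits in a word of $w\ge\log n$ bits, and the usual word operations, including multiplication, have unit cost.

An ordering $v_1,\dots,v_n$ of $V$, with prefixes $V_i=\{v_1,\dots,v_i\}$ and $V_0=\emptyset$, is a *maximum adjacency (MA) ordering* if $c(V_{i-1},v_i)\ge c(V_{i-1},v_j)$ whenever $i<j$. The minimum cut algorithm of Nagamochi and Ibaraki rests on the following property.

**Lemma 1** [14, 19] *Every MA-ordering satisfies $\lambda(v_{n-1},v_n)=c(v_n)$.* □

Nagamochi, Ishii and Ibaraki [15] gave a constructive proof. Their main theorem states that a maximum $(v_{n-1},v_n)$-flow can be computed in $O(m\log n)$ time. Arikati and Mehlhorn [1] obtained the flow from a given MA-ordering in $O(m)$ time, and Preißer and Schmidt [18] gave a linear-time counterpart for vertex-disjoint paths.

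When the input is the graph alone, the time is therefore dominated by the ordering. For real weights this is $O(m+n\log n)$, using Fibonacci heaps [8]. On the word RAM, integer priority queues give $O(m+n\log\log n)$ deterministic time [21] or $O(m\sqrt{\log\log n})$ expected time [12, 22]. As far as we know, these are the best earlier bounds for finding the pair and the flow (in the integer case, among bounds valid for all $w$). Global minimum cuts can now be found in linear time [10, 20], but those theorems give neither this pair nor a flow. The near-linear algorithm for general maximum flow with integer capacities [23] has polylogarithmic overhead.

Any method that computes the ordering must be able to sort, since an MA-ordering of a star that starts at the center lists the leaves by weight. This forces $\Omega(n\log n)$ time in the comparison-addition model. On the word RAM, we know of no linear-time sorting algorithm that works for all $w$.

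This paper avoids the ordering. Theorem 1 finds $v_{n-1}$, $v_n$ and a maximum flow from $G$ alone, for any prescribed start vertex and any fixed priority order for ties, within the following bounds.

| Weights | Earlier bound | This paper |
|---|---|---|
| real, deterministic | $O(m+n\log n)$ | $O(m\sqrt{\log n})$ |
| real, randomized | $O(m+n\log n)$ | $O(m\log\log n)$ expected |
| one-word integers, randomized | $O(\min\{m+n\log\log n,\ m\sqrt{\log\log n}\})$ | $O(m)$ expected |

All three improve the $O(m\log n)$ bound of [15] at every density. The first improves on $O(m+n\log n)$ when $m=o(n\sqrt{\log n})$, and the second when $m=o(n\log n/\log\log n)$. The third is optimal. We do not obtain linear time for sparse graphs with real weights.

Several ingredients have earlier sources. Brinkmeier [4] relaxed the MA rule by accepting any vertex whose adjacency reaches a threshold. Threshold searches replace sorting in the bottleneck algorithms of Gabow and Tarjan [9] and of Duan, Lyu and Xie [5], and searches with bounded work appear in [6]. Grouping items by age goes back to the logarithmic method [2] and is used in working-set heaps [11]. Our choice of thresholds resembles selection in sorted columns [7], and our random budgets resemble restart strategies [13]. The flow computation in Section 2 is essentially that of [1]; we prove it because our hypothesis is weaker. The contribution here is a relaxed ordering that keeps the last pair and its flow, together with a way to construct it faster than sorting.

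# 2 A Relaxation of Lemma 1

Identify $V$ with $\{1,\dots,n\}$. For $S\subseteq V$ and $v\notin S$, define the *key*
$$\kappa_S(v)=(c(S,v),\,v).$$
Keys are compared lexicographically, and $\kappa_S(v)$ cannot decrease when $S$ grows. From now on, $v_1,\dots,v_n$ is the MA-ordering in which $v_{i+1}$ has the largest key $\kappa_{V_i}$. Every MA-ordering arises in this way under a suitable numbering of $V$.

A *threshold* $\theta$ is a pair of the same kind as a key, or $-\infty$. The *$\theta$-closure* of $S$ is the set $Z$ obtained as follows. Start with $Z=\emptyset$. As long as some $v\notin S\cup Z$ has $\kappa_{S\cup Z}(v)>\theta$, add any such $v$ to $Z$.

**Claim 1** *Let $S=V_i$, and let $k\ge i$ be the least index such that no $v\notin V_k$ has $\kappa_{V_k}(v)>\theta$. Whatever choices are made, the $\theta$-closure $Z$ of $S$ satisfies $S\cup Z=V_k$.*

**Proof:** While $S\cup Z\subseteq V_k$, every vertex outside $V_k$ has key at most $\theta$, by monotonicity. Hence no such vertex is ever added. Suppose that the process stops with $S\cup Z\ne V_k$, and let $v_{l+1}$ be the first missing vertex. Then $i\le l<k$ and $V_l\subseteq S\cup Z$. The minimality of $k$ gives
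$$\kappa_{S\cup Z}(v_{l+1})\ge\kappa_{V_l}(v_{l+1})>\theta,$$
so the process could not have stopped. □

There are thus two ways to extend a prefix $S$ of the MA-ordering. A *step* adds the vertex of largest key. A *jump* adds a $\theta$-closure. A jump needs no priority queue, because keys are compared only with $\theta$.

Let $u_1,\dots,u_n$ be any ordering of $V$, and put $U_i=\{u_1,\dots,u_i\}$ and $r_i=c(U_{i-1},u_i)$. Position $i$ is *greedy* if $r_i\ge c(U_{i-1},u_j)$ for all $j>i$. We call the ordering a *weak MA-ordering* if
$$\text{for each } i\le n-1 \text{ there is a greedy position } l \text{ with } i\le l\le n-1 \text{ and } r_l\le r_i. \tag{1}$$
Every MA-ordering satisfies (1) with $l=i$.

**Claim 2** *Let $S$ grow from $\emptyset$ to exactly $n-2$ vertices by steps and jumps. List its vertices in the order in which they were added, and append the other two, the one with the larger key first. The result is a weak MA-ordering with $u_{n-1}=v_{n-1}$ and $u_n=v_n$.*

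**Proof:** By Claim 1, the final set $S$ is $V_{n-2}$. So the last two vertices are as stated, and position $n-1$ is greedy. Every position filled by a step is greedy too.

Let position $i$ be filled by a jump. Its threshold is a pair $(\alpha,z)$, since the threshold $-\infty$ would add all remaining vertices. We have $r_i\ge\alpha$. Let $i'\le n-1$ be the first position after this jump. All keys are at most $(\alpha,z)$ when the jump ends, so $r_{i'}\le\alpha\le r_i$. Condition (1) follows by downward induction on $i$. □

**Lemma 2** *Every weak MA-ordering satisfies $\lambda(u_{n-1},u_n)=c(u_n)$. Given the ordering, a maximum $(u_{n-1},u_n)$-flow can be computed in $O(m)$ time.*

**Proof:** Put $s=u_{n-1}$ and $t=u_n$. We assign flow to the edges in stages $i=n,n-1,\dots,2$, where stage $i$ treats the edges between $u_i$ and $U_{i-1}$.

Let $x(u)$ be the current inflow minus outflow at $u$, plus $c(t)$ if $u=s$, and minus $c(t)$ if $u=t$. Our goal is $x\equiv0$. For $X\subseteq V$, put
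$$x^{\pm}(X)=\sum_{u\in X}\max\{\pm x(u),0\}.$$
Since $x$ always sums to zero, we may write $P=x^+(V)=x^-(V)$. We show that no stage after the first increases $P$, and that after stage $i$ the function $x$ vanishes outside $U_{i-1}$ and
$$x^+(U_p),\ x^-(U_p)\ \le\ \max_{j\ge i}c(U_p,u_j)\qquad\text{for all } p\le\min\{i-1,n-2\}. \tag{2}$$

Stage $n$ saturates every edge at $t$ toward $t$. Then $x(t)=0$, and $x(u)=-c(\{u\},t)$ for $u\in U_{n-2}$. Thus (2) holds.

Consider a stage $i\le n-1$. If $x(u_i)=0$, it sends no flow. Otherwise assume that $d=x(u_i)>0$; the negative case is symmetric, with signs and directions reversed. Clearly $d\le P$. We first show that
$$P\le r_i. \tag{3}$$
Take $l$ as in (1). If $l=i$, then (2) after stage $i+1$ gives
$$P=x^-(U_{i-1})\le\max_{j>i}c(U_{i-1},u_j)\le r_i.$$
If $l>i$, then just after stage $l$ we had
$$P=x^+(U_{l-1})\le\max_{j\ge l}c(U_{l-1},u_j)=r_l\le r_i,$$
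and $P$ has not increased since. This proves (3).

Arrange the edges between $u_i$ and $U_{i-1}$ by increasing position of their ends in $U_{i-1}$. Represent them by consecutive subintervals of $[0,r_i]$ whose lengths are their weights. Along each edge, send away from $u_i$ the length of the intersection of its interval with $[P-d,P]$. The capacities are respected, and by (3) the total sent is $d$. Hence $x(u_i)$ becomes zero and $P$ does not increase.

Fix $p\le i-1$. The quantity $x^-(U_p)$ does not increase. The edges to $U_p$ occupy $[0,c(U_p,u_i)]$, so if $U_p$ receives any flow, it receives at most $c(U_p,u_i)-(P-d)$. Before the stage we had $x^+(U_p)\le P-d$. Therefore $x^+(U_p)$ either is unchanged or ends at most $c(U_p,u_i)$. This proves (2).

After stage 2, the function $x$ vanishes outside $\{u_1\}$, and hence everywhere. We have an $(s,t)$-flow of value $c(t)$, which is maximum. One bucket sort by position arranges all edge lists. Stage $i$, including the updates of $x$ and $P$, takes $O(1+\deg(u_i))$ time. □

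# 3 Algorithm

By Claim 2 and Lemma 2, it suffices to reach $V_{n-2}$ quickly by steps and jumps. Using only steps gives the usual algorithm, which sorts. The difficulty with jumps is that a low threshold may carry us past $V_{n-2}$, and we may learn this only after scanning most of the graph.

We therefore attempt each jump with a budget, and undo it if the budget runs out. An old key is put in an ordinary heap only after such an attempt has failed. The budgets are chosen so that the cost of failures can be charged to the progress made.

Put $T=2n+3m$. Fix a power of two $Q=2^q\ge\log T$, and define
$$L=Q^{10},\qquad A_j=Q^jL,\qquad y_j=A_j/Q^2\qquad(j=0,1,\dots).$$

**Records and the clock.** Whenever a vertex acquires a new key, we create a *record* containing that key. Its earlier records stay in storage until they are discarded. Since weights are positive, all records are distinct.

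A counter $\tau$, the *clock*, measures progress; a *tick* increases it by one. Initially we create the record $(0,v)$ for each vertex $v$, with one tick each. Discarding a record also causes one tick. All other ticks come from the following operation, in which $Z$ is an ordered set of vertices outside $S$.

**Add($Z$):** Append $Z$ to $S$. Then, for each $v\in Z$ and each edge $\{v,u\}$, do the following. If $u\notin S$, add the weight of the edge to the key of $u$ and create a record of the new key. In either case, tick.

At most $n+m$ records are created. Thus the clock never exceeds $n+2m+(n+m)=T$.

Each stored record is in one of three places.

- New records enter a dictionary $D$. We require that $D$ support insertion and deletion of the maximum in time $\sigma\ge1$, and that it list its records in decreasing order in constant time per record.
- When the clock reaches $bL$, the contents of $D$ are moved to a sorted array, called *block* $b$. So $D$ and each block hold at most $L$ records, and there are $\beta=\lfloor\tau/L\rfloor$ blocks. A block never gains records, and it loses them only from its largest end.
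- Some records are later moved from blocks to a binary max-heap $H$.

We also maintain $top[b]$, the largest record in blocks $1,\dots,b$, together with its block number. It is $-\infty$ if there is no such record, and in particular $top[0]=-\infty$. When a block is formed, its entry is computed in constant time. The largest stored record is found by inspecting $D$, $H$ and $top[\beta]$.

**Groups.** Put $\beta_j=Q^j\lfloor\beta/Q^j\rfloor$. The *group* $\Gamma_j$ of *level* $j$ consists of the blocks $b$ with $\beta_{j+1}<b\le\beta_j$. A *$j$-period* is an interval $[aA_j,(a+1)A_j)$ of clock values, where $a$ is a positive integer. The definitions give the following facts.

- **(G1)** The groups partition the blocks, and $\Gamma_j,\dots,\Gamma_0$ together have fewer than $Q^{j+1}$ blocks.
- **(G2)** The group $\Gamma_j$ is empty while $\tau<A_j$, and it consists of the same blocks throughout each $j$-period. At most $T/A_j$ such periods occur. The number $h$ of levels that occur satisfies $h\le\log_QT\le Q$.
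- **(G3)** The level of a block never decreases.

Thresholds are taken near the top of a group. If a block of $\Gamma_j$ has more than $Q^6$ records, call its $(Q^6+1)$-th largest record its *representative*. Put $k=\lceil Q^{j-3}\rceil$. Let $\theta_0$ be the $k$-th largest representative in $\Gamma_j$, or $-\infty$ if there are fewer than $k$. The *slice* of $\Gamma_j$ is the set of its records larger than $\theta_0$.

**Claim 3** *If $\Gamma_j$ holds a record, then its slice contains its largest record and has at most $2A_j/Q^3$ records. The slice either contains all records of $\Gamma_j$ or has at least $Q^{j+3}$ records. The value $\theta_0$ can be found in $O(Q^{j+1})$ time.*

**Proof:** The largest record exceeds every representative. At most $k-1$ blocks have a representative larger than $\theta_0$, and every other block contributes at most $Q^6$ records. The slice therefore has size at most
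$$(k-1)L+Q^{j+1}Q^6\le2Q^{j+7}=2A_j/Q^3.$$
If $\theta_0\ne-\infty$, then $k$ blocks contribute at least $Q^6$ records each, and $kQ^6\ge Q^{j+3}$. The time bound follows from (G1) and linear-time selection [3]. □

**Trials.** When the largest stored record lies in $\Gamma_j$, we make a *trial at level $j$*, with the threshold
$$\theta=\max\{\theta_0,\ top[\beta_{j+1}]\}. \tag{4}$$
The second term keeps the trial away from older groups. Let $Z$ be the $\theta$-closure of $S$. The *length* of the trial is
$$g=\#\{\text{stored records larger than }\theta\}+\sum_{v\in Z}\deg(v)$$
if $|S\cup Z|\le n-2$, and $g=\infty$ otherwise. The trial receives a budget $B$, and it *succeeds* if $g\le B$. We consider two rules for $B$.

- *Deterministic rule:* $B=A_j$.
- *Random rule:* If $A_j>T/Q^2$, then $B=A_j$. Otherwise toss a fair coin until a tail appears or $q$ heads have appeared. With $X$ the number of heads, set $B=4^Xy_j$.

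Under both rules, $y_j\le B\le A_j$.

**Procedure LAST-PAIR-FLOW**

**Input:** a graph $G=(V,E,c)$, the parameter $Q$ and a rule for budgets.

**Output:** the vertices $v_{n-1},v_n$ and a maximum $(v_{n-1},v_n)$-flow.

```
 1  S := ∅; τ := 0;
 2  for each vertex v, create the record (0,v) and tick;
 3  while |S| < n−2 do
 4    let ρ be the largest stored record;
 5    if ρ is in D or H then
 6      discard ρ and tick;
 7      if the vertex v of ρ is not in S then Add({v});
 8    else                                          {trial}
 9      let Γ_j be the group containing ρ;
10      compute θ by (4), and choose the budget B;
11      if g ≤ B then                               {success}
12        discard all records larger than θ;
13        recompute top[b] for all b > β_{j+1};
14        tick once per discarded record; Add(Z);
15      else                                        {failure}
16        move the slice of Γ_j to H;
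17        recompute top[b] for all b > β_{j+1};
18  end {while}
19  append the two vertices outside S, larger key first;
20  compute the flow by Lemma 2;
```

**Claim 4** *The procedure is correct for every choice of budgets. Line 11 can be decided, and on success $Z$ can be found, in $O(\min\{g,B\}+Q^{j+1})$ time. A successful trial advances the clock by exactly $g$.*

**Proof:** Between iterations we maintain two invariants: $S=V_{|S|}$, and for each $v\notin S$ the largest stored record of $v$ is $\kappa_S(v)$.

By these invariants, line 7 is a step whenever it adds a vertex. A successful trial is a jump that keeps $|S|\le n-2$. Every discarded record belongs to a vertex that is in $S$ at the end of the iteration, and Add records all new keys. So the invariants persist, using Claim 1.

Each iteration discards a record or moves a record from a block to $H$. Each of these happens at most once to any record, so the loop terminates. Correctness follows from Claim 2 and Lemma 2.

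To decide line 11, we first list the records larger than $\theta$. By (4), they lie in $D$, in $H$, or in $\Gamma_j,\dots,\Gamma_0$. We read $D$ and these blocks from their largest ends. We traverse $H$ from its root, descending only below records larger than $\theta$. This costs constant time per listed record, plus $O(Q^{j+1})$.

Mark each vertex outside $S$ that owns a listed record. Then scan the edges of the marked vertices, tentatively updating keys, and mark each further vertex outside $S$ whose key comes to exceed $\theta$. If this process finishes, the marked vertices form the $\theta$-closure, and the order of marking is a valid order of addition.

We count listed records and edge scans, and report failure as soon as the count exceeds $B$. If the process finishes within the budget, we check that $|S\cup Z|\le n-2$. In every case, a log of the changes lets us undo the marks and tentative keys within the same time.

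The last assertion follows from line 14. □

We now analyze the running time. Call a trial at level $j$ *long* if $g>A_j$. A long trial always fails.

**Claim 5** *At most one long trial at level $j$ begins in each $j$-period.*

**Proof:** After a long trial with threshold $\theta$, all records of $\Gamma_j$ are at most $\theta_0\le\theta$. Suppose that another trial at level $j$ begins in the same period. By (G2), the largest stored record is then at most $\theta$, and hence so is the key of every vertex outside the current set $S$.

By Claim 1, this set contains the closure $Z$ of the long trial. Since $|S|\le n-2$, the length $g$ of that trial is finite. Between the two trials, all records counted in $g$ have been discarded, and Add has scanned the edges of all vertices in $Z$. The clock has therefore advanced by at least $g>A_j$, which is impossible within one $j$-period. □

Define the *waste* $W$ of a trial to be $B$ if it fails and $0$ if it succeeds. Define its *gain* $\Delta$ to be $g$ if it succeeds and $0$ if it fails. By Claim 4,
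$$\sum\Delta\le T. \tag{5}$$

**Lemma 3** *LAST-PAIR-FLOW runs in $O(\sigma T+\sum W)$ time, where the sum is over all trials.*

**Proof:** Creating and discarding records, forming blocks and executing Add cost $O(\sigma)$ per tick in total, apart from operations on $H$. Each iteration that is not a trial causes a tick. Lines 19 and 20 take $O(T)$ time.

A record that enters $H$ costs $O(\log T)=O(Q)$ for its insertion and its possible later deletion. By Claim 3, the records moved by a failed trial cost
$$O(Q\cdot A_j/Q^3)=O(y_j)=O(W).$$
By Claim 4, the test in line 11 costs $O(\Delta+W+Q^{j+1})$. Finding $j$, $\theta$ and $B$ and recomputing $top$ cost $O(Q^{j+1})$. In view of (5), it remains to show that the *overheads* $Q^{j+1}$ sum to $O(T)$ over all trials.

Call a trial *interrupted* if it succeeds with $\theta>\theta_0$. Every other trial removes the whole slice from $\Gamma_j$. The group holds at most $Q^{j+1}L=Q^{j+11}$ records and gains none during a $j$-period. By Claim 3, each $j$-period therefore contains at most $Q^8+1$ uninterrupted trials at level $j$. Since $Q^{j+1}=A_j/Q^9$, fact (G2) bounds their total overhead by
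$$\sum_j\frac{T}{A_j}\,(Q^8+1)\,\frac{A_j}{Q^9}=O(hT/Q)=O(T).$$

In an interrupted trial, $\theta$ is a record in a group of level higher than $j$. The trial discards every larger record. The records it creates are at most $\theta$, because $Z$ is a closure. Thus $\theta$ becomes the largest stored record. By (G3), the next iteration, if there is one, is a trial at a level higher than $j$.

Along a maximal run of interrupted trials, the overheads consequently grow geometrically. Their sum is at most a constant times the overhead of the uninterrupted trial that follows the run. If the loop ends instead, their sum is $O(T)$, since the last level $j$ in the run has $Q^{j+1}\le A_j\le T$. □

**Lemma 4** *Under the deterministic rule, $\sum W\le T\log_QT$. Under the random rule, $\mathbb E[\sum W]\le6T$, and $\sum W\le14T$ with probability at least $1-e^{-Q^2/8}$.*

**Proof:** A trial with the fixed budget $A_j$ fails only if it is long. By Claim 5 and (G2), the waste of such trials is at most $T$ per level. This proves the first statement.

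Under the random rule, at most two levels satisfy $T/Q^2<A_j\le T$, and their waste is at most $2T$. In the rest of the proof, sums range over the trials at the other levels.

Condition on the history up to the choice of the budget in one such trial. This determines $j$ and $g$. Write $y=y_j$, and put $\varepsilon=3A_j/(2Q)$ if the trial is long and $\varepsilon=0$ otherwise. We claim that
$$\mathbb E[W]\le2\,\mathbb E[\Delta]+\varepsilon. \tag{6}$$
Recall that $\Pr[X\ge i]=2^{-i}$ for $0\le i\le q$. There are three cases.

If $g\le y$, then $W=0$.

If $4^{i-1}y<g\le4^iy$ with $1\le i\le q$, the trial succeeds exactly when $X\ge i$. Hence
$$\mathbb E[W]=\sum_{l<i}2^{-l-1}4^ly<2^{i-1}y,\qquad \mathbb E[\Delta]=2^{-i}g>2^{i-2}y.$$

If $g>4^qy=A_j$, the trial is long, and
$$\mathbb E[W]=\sum_{l<q}2^{l-1}y+2^qy<\tfrac32Qy=\varepsilon.$$

This proves (6). By Claim 5 and (G2), every execution satisfies
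$$\sum\varepsilon\le\frac{3hT}{2Q}\le\frac32T. \tag{7}$$
The number of trials is at most $2(n+m)$, so we may sum (6) over all of them. Together with (5) and (7), this gives $\mathbb E[\sum W]\le\frac72T$. Adding the $2T$ above proves the bound on the expectation.

For the tail bound, put $\eta=Q^2/(8T)$. Both $W$ and $\Delta$ are at most $A_j\le T/Q^2$, and one of them is zero. For $0\le z\le1$ we have $e^z\le1+2z$ and $e^{-z}\le1-z/2$. Under the same conditioning, (6) gives
$$\mathbb E\big[e^{\eta(W-8\Delta)}\big]\le1+2\eta\,\mathbb E[W]-4\eta\,\mathbb E[\Delta]\le e^{2\eta\varepsilon}.$$
Applying this to the trials in turn yields
$$\mathbb E\Big[\exp\Big(\eta\sum(W-8\Delta-2\varepsilon)\Big)\Big]\le1.$$
By (5) and (7), $\sum(8\Delta+2\varepsilon)\le11T$. Markov's inequality now gives $\Pr[\sum W\ge12T]\le e^{-\eta T}=e^{-Q^2/8}$. Adding the $2T$ above completes the proof. □

It remains to implement $D$. A balanced search tree with linked leaves gives $\sigma=O(\log L)$. On the word RAM we use the following result of Pătraşcu and Thorup [16]: a set of $w^{O(1)}$ integers of $w$ bits can be maintained in linear space with constant time per insertion, deletion and predecessor query.

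**Theorem 1** *Let $G$ be a simple undirected graph with $n\ge3$ vertices, $m\ge n$ edges and nonnegative weights, and fix a priority order on the vertices for breaking ties. The last two vertices $v_{n-1},v_n$ of the resulting MA-ordering and a maximum $(v_{n-1},v_n)$-flow can be computed from $G$*

1. *in $O(m\sqrt{\log n})$ deterministic time, for real weights in the comparison-addition model;*
2. *in $O(m\log\log n)$ expected time, in the same model;*
3. *in $O(m)$ expected time, for $w$-bit integer weights on a word RAM with any word length $w\ge\log n$.*

*The randomized algorithms always return a correct answer, and their time bounds also hold with probability $1-n^{-\Omega(\log n)}$.*

**Proof:** Correctness is Claim 4. For the running times we combine Lemmas 3 and 4, noting that $T=O(m)$ and $\log T=\Theta(\log n)$.

For (1), use the deterministic rule, and let $Q$ be the least power of two that is at least $\max\{\log T,2^{\sqrt{\log T}}\}$. Then $\sigma=O(\log Q)=O(\sqrt{\log n})$ and $\sum W\le T\sqrt{\log T}$.

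For (2), use the random rule, and let $Q$ be the least power of two that is at least $\log T$. Then $\sigma=O(\log\log n)$. The total waste is $O(T)$ in expectation, and also with probability at least $1-e^{-(\log T)^2/8}$.

For (3), use the same rule and the same $Q$ as in (2). Encode a record $(\alpha,v)$ as the integer $\alpha(n+1)+v$. It has $O(w)$ bits, and words of this length can be simulated with constant overhead. Since $L=O(\log^{10}n)=w^{O(1)}$, the structure of [16] gives $\sigma=O(1)$. Repeated predecessor queries list the records in decreasing order. □

From a maximum $(s,t)$-flow, one obtains in linear time the acyclic digraph of Picard and Queyranne [17], which represents all minimum cuts separating $s$ and $t$. For the pair $v_{n-1},v_n$, this representation is therefore available within each bound of Theorem 1.

**Remark 1** Apart from lines 19 and 20, the procedure and its analysis use $n-2$ only as the target size of $S$. Replacing it by any given $i\le n-1$ yields the set $V_i$, and then $v_{i+1}$, within the bounds of Theorem 1. Thus, on graphs with $m=O(n)$ in the comparison-addition model, selecting the vertex at a given position of an MA-ordering is strictly easier than computing the ordering. □

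## References

[1] S. R. Arikati and K. Mehlhorn, *A correctness certificate for the Stoer-Wagner min-cut algorithm*, Inform. Process. Lett., 70, 1999, 251–254.

[2] J. L. Bentley and J. B. Saxe, *Decomposable searching problems I: Static-to-dynamic transformation*, J. Algorithms, 1, 1980, 301–358.

[3] M. Blum, R. W. Floyd, V. Pratt, R. L. Rivest and R. E. Tarjan, *Time bounds for selection*, J. Comput. System Sci., 7, 1973, 448–461.

[4] M. Brinkmeier, *A simple and fast min-cut algorithm*, Theory Comput. Syst., 41, 2007, 369–380.

[5] R. Duan, K. Lyu and Y. Xie, *Single-source bottleneck path algorithm faster than sorting for sparse graphs*, Proc. 45th ICALP, 2018.

[6] R. Duan, J. Mao, X. Mao, X. Shu and L. Yin, *Breaking the sorting barrier for directed single-source shortest paths*, Proc. 57th STOC, 2025.

[7] G. N. Frederickson and D. B. Johnson, *The complexity of selection and ranking in X+Y and matrices with sorted columns*, J. Comput. System Sci., 24, 1982, 197–208.

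[8] M. L. Fredman and R. E. Tarjan, *Fibonacci heaps and their uses in improved network optimization algorithms*, J. ACM, 34, 1987, 596–615.

[9] H. N. Gabow and R. E. Tarjan, *Algorithms for two bottleneck optimization problems*, J. Algorithms, 9, 1988, 411–417.

[10] I. Gholami, M. Hajiaghayi and D. Mittal, *Linear minimum cut and near-linear single-source shortest paths*, arXiv:2611.34911, 2026.

[11] B. Haeupler, R. Hladík, V. Rozhoň, R. E. Tarjan and J. Tětek, *Universal optimality of Dijkstra via beyond-worst-case heaps*, Proc. 65th FOCS, 2024.

[12] Y. Han and M. Thorup, *Integer sorting in $O(n\sqrt{\log\log n})$ expected time and linear space*, Proc. 43rd FOCS, 2002, 135–144.

[13] M. Luby, A. Sinclair and D. Zuckerman, *Optimal speedup of Las Vegas algorithms*, Inform. Process. Lett., 47, 1993, 173–180.

[14] H. Nagamochi and T. Ibaraki, *Computing edge-connectivity in multigraphs and capacitated graphs*, SIAM J. Discrete Math., 5, 1992, 54–66.

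[15] H. Nagamochi, T. Ishii and T. Ibaraki, *A simple and constructive proof of a minimum cut algorithm*, Technical report AL-54-5, Information Processing Society of Japan, 1996.

[16] M. Pătraşcu and M. Thorup, *Dynamic integer sets with optimal rank, select, and predecessor search*, Proc. 55th FOCS, 2014; arXiv:1408.3045.

[17] J.-C. Picard and M. Queyranne, *On the structure of all minimum cuts in a network and applications*, Math. Prog. Study, 13, 1980, 8–16.

[18] J. E. Preißer and J. M. Schmidt, *Computing vertex-disjoint paths using MAOs*, arXiv:1609.06522, 2016.

[19] M. Stoer and F. Wagner, *A simple min-cut algorithm*, J. ACM, 44, 1997, 585–591.

[20] M.-X. Sun, *Near-minimum cuts and minimum cuts in weighted graphs: Structure and deterministic linear-time algorithms*, arXiv:2612.41440.

[21] M. Thorup, *Integer priority queues with decrease key in constant time and the single source shortest paths problem*, J. Comput. System Sci., 69, 2004, 330–353.

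[22] M. Thorup, *Equivalence between priority queues and sorting*, J. ACM, 54, 2007, Article 28.

[23] A. Wice, *Maximum flow and minimum-cost flow in near-linear time*, arXiv:2612.21496, 2026.
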